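\documentclass[10pt,a4paper,oneside]{amsart}
\usepackage{amssymb,enumerate}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\def\R{\mathbb{R}}
\def\e{\varepsilon}
\def\tr{\operatorname{tr}}

\begin{document}

\title[Asymptotic Regularity and Projected Solutions]{On Asymptotic Regularity of the Projected Solution Procedure for Quasi Equilibrium Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Projected solutions of a quasi equilibrium problem can be sought by alternating the solution map $S$ with the metric projection onto the feasible set, provided the iterates are asymptotically regular. We ask which maps $S$ guarantee asymptotic regularity for every convex feasible set, also after translations and positive rescalings of $S$. In a Hilbert space they are exactly the cyclically monotone maps. In an $L_p$ space with $p\ne2$ and dimension at least three, they are exactly the pointwise monotone maps. Without rescaling, we obtain in $L_p$ a necessary and a sufficient bound on the pointwise slopes of $S$, both with optimal constants. In particular, every nonlocal contraction has a translate for which the procedure cycles. Finally, two quasi variational inequalities yield characterizations of Hilbert spaces and of $L_p$ spaces.
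\end{abstract}

\maketitle

\section{Introduction}

Let $C$ be a nonempty closed convex subset of a Banach space $X$, let $f:X\times X\to\R$ be a bifunction and let $\Phi:C\rightrightarrows X$ be a constraint map. The associated \emph{solution map} is
$$
S(x)=\{z\in\Phi(x):\ f(z,y)\ge0\quad\forall y\in\Phi(x)\},
$$
and the \emph{quasi equilibrium problem} $QEP(f,\Phi)$ asks for a fixed point of $S$. When the values of $\Phi$ leave $C$, one looks instead for a \emph{projected solution}, that is, a point $x\in P_C(S(x))$, where $P_C$ is the metric projection. This notion is due to Aussel, Sultana and Vetrivel \cite{ASV} for quasi variational inequalities, and was extended to bifunctions in \cite{CZ}.

Bianchi, Miglierina and Ramazannejad \cite{BMR} studied the iteration $x_{n+1}\in P_C(S(x_n))$. Under suitable assumptions on the data, they showed that it has a projected solution as a weak limit point if it is \emph{asymptotically regular}, i.e.\ if $\|x_{n+1}-x_n\|\to0$. They verified this hypothesis when $S$ is a contraction and $P_C$ is nonexpansive, and left the search for weaker conditions open. Both requirements are restrictive. In \cite[Example 3.12]{BMR} the iteration converges for the map $S(x)=2x/\|x\|$, which is not a contraction. Moreover, in dimension at least three, all the maps $P_C$ are nonexpansive only in Hilbert spaces \cite{Phe}, and in $L_p$ they need not be Lipschitz \cite{HK}.

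Here we ask \emph{which solution maps make the iteration asymptotically regular whatever the feasible set is}. The precise form of the question is suggested by moving set problems. Let $\Phi(x)=Q+t\,g(x)$ with $t>0$, and let $f(z,y)=\langle x^*,y-z\rangle$, where $x^*\in X^*$ has a unique minimizer $b$ on $Q$. Then $S=tg+b$. A guarantee that depends only on $g$ must therefore cover all $C$, $b$ and $t$. We call $g$ \emph{absolutely regular} if such a guarantee holds, and \emph{regular} if it holds for $t=1$.

We prove that absolute regularity means cyclic monotonicity in Hilbert spaces, and pointwise monotonicity in $L_p$ spaces with $p\neq2$ and dimension at least three. The maps may be set-valued and discontinuous. For regularity in $L_p$, it is necessary that the pointwise slopes be at least $-1$, and sufficient that they be at least $-c$ for some $c$ smaller than a constant $c_p\in(0,1)$. Both constants are optimal. Thus in $L_p$ increasing superposition operators are regular however steep they are, whereas a nonlocal map is never regular, however small its Lipschitz constant.

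One of these implications is known. For $S\subseteq\partial\varphi$ in a Hilbert space, the iteration is an instance of the DC algorithm \cite{PL}, and the descent estimate in Proposition \ref{prop:H} is standard (see also \cite{FKP}). To our knowledge, the converse and the results outside Hilbert spaces are new. The question resembles that of absolute stability in control theory, where exact criteria are available for linear systems after a lifting to higher dimension \cite{KS}. Cycles serve as certificates of nonconvergence in \cite{GDT}, and regular polygons are used for this purpose in \cite{GTD}. Our use of translations parallels the fact that an operator is monotone if all its translates are quasimonotone \cite{ACL}.

Section 2 collects notation and auxiliary facts. Section 3 introduces regular maps and treats Hilbert spaces, and Section 4 treats $L_p$. Section 5 applies the results to quasi variational inequalities and derives the two geometric characterizations.

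\section{Preliminaries}

Throughout, $X$ is a real, uniformly convex and smooth Banach space, $B_X$ is its closed unit ball and $I$ is the identity. We write $L_p=L_p(\Omega,\mu)$, where $\mu$ is any measure and $1<p<\infty$, and we put $j(s)=|s|^{p-1}\operatorname{sgn}s$.

\subsection{Monotonicity properties of set-valued maps}

\begin{definition}
Let $D\subseteq X$. A map $T:D\rightrightarrows X$ is said to be
\begin{enumerate}
\item \emph{monotone}, when $X$ is a Hilbert space, if $\langle z-z',x-x'\rangle\ge0$ whenever $z\in T(x)$ and $z'\in T(x')$;
\item \emph{cyclically monotone}, when $X$ is a Hilbert space, if $\sum_{k=0}^{N}\langle z_k,x_{k+1}-x_k\rangle\le0$ whenever $z_k\in T(x_k)$ and $x_{N+1}=x_0$;
\item \emph{pointwise monotone}, when $X=L_p$, if $(z-z')(x-x')\ge0$ a.e.\ whenever $z\in T(x)$ and $z'\in T(x')$.
\end{enumerate}
A map $T:L_p\to L_p$ is \emph{local} if $x=x'$ a.e.\ on a measurable set $E$ implies $T(x)=T(x')$ a.e.\ on $E$.
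\end{definition}

Superposition operators $T(x)(\omega)=\psi(\omega,x(\omega))$ are local, and they are pointwise monotone if each $\psi(\omega,\cdot)$ is nondecreasing. Subdifferentials of convex functions are cyclically monotone, and so is the inverse of a cyclically monotone map. We need the following consequence of the theorems of Debrunner--Flor and Minty.

\begin{theorem}[see {\cite[Chapters 21 and 23]{BC}}]\label{th:Minty}
A monotone map with nonempty convex domain $U$ in a Hilbert space has a maximal monotone extension $\widetilde T$ with domain contained in $\overline U$. The map $(I+\widetilde T)^{-1}$ is everywhere defined, single-valued, monotone and nonexpansive.
\end{theorem}

\subsection{Metric projection and geometry of the space}

Let $J$ be the G\^ateaux derivative of $\frac12\|\cdot\|^2$. Only the signs of the numbers $\langle Jx,y\rangle$ will matter, so in $L_p$ we use the positive multiple $Jx=j(x)$ instead. For a nonempty closed convex set $C$, the map $P_C$ is single-valued and continuous, and a point $x\in C$ satisfies
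\begin{equation}\label{eq:proj}
x=P_C(z)\iff\langle J(z-x),y-x\rangle\le0\quad\forall y\in C.
\end{equation}

For $v\ne0$, let $\pi_v(z)$ be the unique minimizer of $s\mapsto\|z-sv\|$. It is jointly continuous in $(v,z)$ and homogeneous in $z$. It has the same sign as $\langle Jz,v\rangle$, and $\pi_v(z+sv)=\pi_v(z)+s$. Put
$$
K(v)=\{w\in X:\ \pi_v(z+w)\ge\pi_v(z)\quad\forall z\in X\}.
$$
Then $K(v)$ is a cone, $K(sv)=K(v)$ for $s>0$, and the graph of $K$ is closed in $(X\setminus\{0\})\times X$. Furthermore,
\begin{equation}\label{eq:K}
w\in K(v),\quad\langle Jr,v\rangle=0\quad\Longrightarrow\quad\langle J(r+sw),v\rangle\ge0\quad\forall s>0.
\end{equation}
In a Hilbert space, $K(v)=\{w:\langle w,v\rangle\ge0\}$.

We state two classical results under our standing assumptions on $X$.

\begin{theorem}\label{th:classical}
Let $\dim X\ge3$.
\begin{enumerate}
\item \emph{(\cite{Jam})} If $\langle Jv,h\rangle=0$ always implies $\langle Jh,v\rangle=0$, then $X$ is a Hilbert space.
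\item \emph{(\cite{Boh}; see \cite[Theorems 1.b.2 and 1.b.7]{LT})} Suppose that $X$ is a Banach lattice and that $\|x+y\|=F(\|x\|,\|y\|)$ for some function $F$ and all disjoint $x,y$. Then $X$ is lattice isometric to an $L_p$ space.
\end{enumerate}
\end{theorem}

\subsection{The constant $c_p$}

For $m,h\in\R$ let
$$
\Delta(m,h)=\tfrac1p|m+h|^p-\tfrac1p|m|^p-j(m)h.
$$
The function $\Delta(m,\cdot)$ is convex, nonnegative and vanishes only at $0$. By homogeneity and Taylor's formula, there is $k_p\ge1$ such that, for $h\neq0$,
\begin{equation}\label{eq:Delta}
k_p^{-1}h^2(|m|+|h|)^{p-2}\le\Delta(m,h)\le k_p\,h^2(|m|+|h|)^{p-2}.
\end{equation}
We define
\begin{equation}\label{eq:cp}
c_p=\max\{c\ge0:\ \Delta(m,-ch)\le\Delta(m,h)\quad\forall m,h\in\R\}.
\end{equation}
The set in \eqref{eq:cp} is the interval $[0,c_p]$. Convexity and \eqref{eq:Delta} give $c_p\ge k_p^{-2}>0$. We have $c_2=1$, and $c_p<1$ for $p\ne2$ because $\Delta(1,\cdot)$ is then not even. For $p=4$ the condition reads $6(1-c^2)+4(1+c^3)h+(1-c^4)h^2\ge0$ for all $h$, whence
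$$
c_4=\tfrac12\big(1+\sqrt3-\sqrt[4]{12}\big)\approx0.435.
$$
We shall use the identity
\begin{equation}\label{eq:id}
\tfrac1p|m+cd|^p-\tfrac1p|m-d|^p=(1+c)j(m)d+\Delta(m,cd)-\Delta(m,-d).
\end{equation}

\section{Regular solution maps and the Hilbert space case}

The procedure of \cite{BMR} is the following.

\bigskip
\begin{tabular}{l}
\hline
\textbf{Algorithm 1}\\
\hline
(1) Take any $x_0\in C$.\\
(2) Given $x_n$, select any $z_n\in S(x_n)$.\\
(3) Put $x_{n+1}=P_C(z_n)$ and return to (2).\\
\hline
\end{tabular}
\bigskip

We call $\{(x_n,z_n)\}$ a \emph{run} of $S$ on $C$, and we write $d_n=x_{n+1}-x_n$. The run is \emph{bounded} if both sequences are bounded, as always happens in the setting of \cite[Theorem 3.1]{BMR}. We have dropped the stopping test $x_{n+1}=x_n$, which none of the cycles constructed below ever meets.

\begin{definition}\label{def:reg}
Let $D\subseteq X$ be nonempty, open and convex, and let $S:D\rightrightarrows X$ be locally bounded with nonempty values. The map $S$ is said to be
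\begin{enumerate}
\item \emph{regular} if, for every $b\in X$ and every nonempty closed convex set $C\subseteq D$, each bounded run of $S+b$ on $C$ satisfies $\|d_n\|\to0$;
\item \emph{absolutely regular} if $tS$ is regular for every $t>0$.
\end{enumerate}
\end{definition}

From now on, the notation $S:D\rightrightarrows X$ includes the assumptions of this definition. The first necessary condition comes from segments.

\begin{lemma}\label{lem:two}
Let $S:D\rightrightarrows X$, $z\in S(x)$ and $z'\in S(x')$, with $v=x-x'\ne0$, and put $u=z-z'$. If $u+v\notin K(v)$, then some translate of $S$ has a run of period two on the segment $[x',x]$. Hence $u+v\in K(v)$ if $S$ is regular, and $u\in K(v)$ if $S$ is absolutely regular.
\end{lemma}

\begin{proof}
Choose $r$ with $\pi_v(r+u+v)<\pi_v(r)$. After adding a multiple of $v$ to $r$, we have $\pi_v(r)=1$, and so $\pi_v(r+u)<0$. Let $C=[x',x]$ and $b=x'+r-z'$. Then
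$$
P_C(z'+b)=P_C(x'+r)=x,\qquad P_C(z+b)=P_C(x'+r+u)=x'.
$$
If $S$ is absolutely regular, then $u+v/t\in K(v)$ for all $t>0$, and we let $t\to\infty$.
\end{proof}

In the rest of this section $X$ is a Hilbert space. We first recall the descent estimate of the DC algorithm.

\begin{proposition}\label{prop:H}
Let $C$ be closed and convex, and let $S:C\rightrightarrows X$ be cyclically monotone. Then $\sum_n\|d_n\|^2<\infty$ for every bounded run of $S$ on $C$.
\end{proposition}

\begin{proof}
By \eqref{eq:proj}, $2\langle z_n,d_n\rangle\ge2\langle x_{n+1},d_n\rangle=\|x_{n+1}\|^2-\|x_n\|^2+\|d_n\|^2$. Cyclic monotonicity gives $\sum_{n<N}\langle z_n,d_n\rangle\le\langle z_N,x_N-x_0\rangle$, and the right-hand side is bounded.
\end{proof}

\begin{theorem}\label{th:H}
Let $X$ be a Hilbert space and let $S:D\rightrightarrows X$.
\begin{enumerate}
\item $S$ is absolutely regular if and only if it is cyclically monotone.
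\item If $S-I$ is monotone, then $S$ is regular if and only if it is cyclically monotone.
\end{enumerate}
\end{theorem}

The proof rests on two lemmas. The first shows that a failure of cyclic monotonicity can be detected at a single point of differentiability, even if the map has jumps.

\begin{lemma}\label{lem:curl}
Let $T:D\rightrightarrows X$ be monotone but not cyclically monotone. Then there exist a two-dimensional subspace $Y$ with orthogonal projection $\Pi$, points $\bar x\in D$ and $a\in Y$, and a monotone nonsymmetric linear map $B:Y\to Y$ such that, as $\e\to0$,
\begin{equation}\label{eq:diff}
\sup\{\|\Pi z-a-Bh\|:\ h\in Y,\ \|h\|\le\e,\ z\in T(\bar x+h)\}=o(\e).
\end{equation}
\end{lemma}

\begin{proof}
For $x,y\in D$ put $\ell(x,y)=\int_0^1\langle z_s,y-x\rangle\,ds$, where $z_s\in T(x+s(y-x))$. The integrand is nondecreasing, and outside a countable set it does not depend on the choice of $z_s$. We have $\ell(y,x)=-\ell(x,y)$, and $\langle z,y-x\rangle\le\ell(x,y)$ for $z\in T(x)$.

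Call $\ell(x,y)+\ell(y,w)+\ell(w,x)$ the circulation around the triangle $x,y,w$. If all circulations vanished, then $\ell$ would sum to zero along every closed polygon, and $T$ would be cyclically monotone. So some triangle has nonzero circulation. It is nondegenerate, and it spans a plane $x+Y$.

Let $U=Y\cap(D-x)$ and $T_Y(h)=\Pi T(x+h)$ for $h\in U$. The maps $T_Y$ and $I+T_Y$ are monotone, and they have the same nonzero circulation around the translated triangle. Taking Riemann sums in the appropriate orientation, we see that $I+T_Y$ is not cyclically monotone.

Let $\widetilde T$ be the extension of $T_Y$ given by Theorem \ref{th:Minty}, and let $R=(I+\widetilde T)^{-1}:Y\to\overline U$. Then $R$ is monotone but not cyclically monotone, so it is not a gradient. A Lipschitz field on $Y$ whose derivative is symmetric a.e.\ is a gradient. By Rademacher's theorem, $R$ therefore has a nonsymmetric derivative $G$ at some point $y_0$. Since $G$ is monotone and $\dim Y=2$,
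\begin{equation}\label{eq:det}
\det G=\det\tfrac12(G+G^*)+\det\tfrac12(G-G^*)>0.
\end{equation}

Put $h_0=R(y_0)$, $a=y_0-h_0$ and $B=G^{-1}-I$. The map $B$ is nonsymmetric. Evaluating $R$ at $y_0+G^{-1}k$, for $k\in Y$, gives
\begin{equation}\label{eq:graph}
a+Bk-\eta(k)\in\widetilde T(h_0+k+\eta(k)),\qquad\eta(k)=o(\|k\|).
\end{equation}
Comparison with $k=0$ shows that $B$ is monotone. The points $h_0+k+\eta(k)$ belong to $\overline U$, and they cannot all lie in a half-plane whose boundary passes through $h_0$. Hence $h_0\in U$, and we set $\bar x=x+h_0$.

Fix $\delta\in(0,1]$. Let $\e$ be so small that $\|\eta(k)\|\le\tau/2$ for $\|k\|\le2\e$, where $\tau=\delta\e$. Suppose that $\|h\|\le\e$ and $a+Bh+e\in T_Y(h_0+h)$, with $e\ne0$. Put $\hat e=e/\|e\|$ and $k=h+\tau\hat e$. Monotonicity and \eqref{eq:graph} yield
$$
\tfrac\tau2\|e\|\le\langle e,\tau\hat e+\eta(k)\rangle\le\langle\tau B\hat e-\eta(k),\tau\hat e+\eta(k)\rangle\le\tfrac32(\|B\|+1)\tau^2 .
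$$
Thus $\|e\|\le3(\|B\|+1)\delta\e$, which proves \eqref{eq:diff}.
\end{proof}

The second lemma constructs cycles for linear maps. Its inequalities are strict, so the cycles survive the error term in \eqref{eq:diff}.

\begin{lemma}\label{lem:polygon}
Let $A$ be a nonsymmetric linear map of the Euclidean plane which satisfies one of the following conditions:
\begin{enumerate}[(a)]
\item $\tr A\ge2$ and $\det(A-I)>0$;
\item $A^*=-A$ and $\det A>1$.
\end{enumerate}
Then there exist a nonempty finite set $V$ and a permutation $\sigma$ of $V$ without fixed points such that
\begin{equation}\label{eq:polygon}
\langle Ax-\sigma x,\,y-\sigma x\rangle<0\qquad\forall x\in V,\ \forall y\in V\setminus\{\sigma x\}.
\end{equation}
\end{lemma}

\begin{proof}
Identify the plane with $\mathbb C$ and write $Az=(\alpha+i\beta)z+\kappa\bar z$. Then $\beta\ne0$, $\tr A=2\alpha$ and $\det(A-I)=(\alpha-1)^2+\beta^2-|\kappa|^2$. We first look for a factorization
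\begin{equation}\label{eq:factor}
A=(I+\rho M)\,M^{-1/2}e^{i\theta}M^{1/2},\qquad\rho>0,\quad\sin\theta\ne0,
\end{equation}
where $Mz=mz+\nu\bar z$, $m\ge1$ and $|\nu|^2=m^2-1$. Such an $M$ is positive definite with determinant one. Hence $M^{-1/2}iM^{1/2}=iM$ and $MiM=i$, and \eqref{eq:factor} amounts to
$$
\alpha=(1+\rho m)\cos\theta,\qquad\beta=(m+\rho)\sin\theta,\qquad\kappa=(\rho\cos\theta+i\sin\theta)\nu .
$$

In case (b), take $m=1$, $\nu=0$, $\rho=|\beta|-1$ and $\theta=\pm\pi/2$. In case (a) we have $\alpha\ge1$, so for each $m\ge1$ there is a unique $\rho>0$ with
$$
\frac{\alpha^2}{(1+\rho m)^2}+\frac{\beta^2}{(m+\rho)^2}=1.
$$
The first two equations then determine $e^{i\theta}$, and both $\rho$ and $e^{i\theta}$ are continuous in $m$. As $m\to\infty$, we have $\cos\theta\to1$, $\rho m\to\alpha-1$ and $m\sin\theta\to\beta$. Therefore
$$
(m^2-1)(\rho^2\cos^2\theta+\sin^2\theta)
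$$
vanishes at $m=1$ and tends to $(\alpha-1)^2+\beta^2>|\kappa|^2$. Choose $m$ for which it equals $|\kappa|^2$, and define $\nu$ by the third equation. This proves \eqref{eq:factor}.

By Dirichlet's approximation theorem, there are arbitrarily large $N$ and integers $k$ with $|\theta-2\pi k/N|\le2\pi/N^2$. Let
$$
V=\{M^{-1/2}e^{2\pi il/N}:l\in\mathbb Z\},\qquad\sigma=M^{-1/2}e^{2\pi ik/N}M^{1/2}.
$$
For large $N$, the map $\sigma$ permutes $V$ without fixed points. By \eqref{eq:factor}, $Ax-\sigma x=\rho M\sigma x+O(N^{-2})$ uniformly on $V$. For distinct $x',y\in V$ we have
$$
\langle Mx',y-x'\rangle=-\tfrac12\|M^{1/2}(y-x')\|^2\le-\frac{\gamma}{N}\|y-x'\|,
$$
with $\gamma>0$ independent of $N$. Taking $x'=\sigma x$ gives \eqref{eq:polygon} for large $N$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:H}]
If $S$ is cyclically monotone, so is each $tS+b$, and Proposition \ref{prop:H} applies. Suppose now that $S$ is not cyclically monotone.

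For (1), assume that $S$ is absolutely regular. By Lemma \ref{lem:two} it is monotone, so Lemma \ref{lem:curl} applies to $T=S$. As in \eqref{eq:det}, $\det B>0$. Since $B$ is monotone, either $\tr B>0$ or $B^*=-B$. Hence $A=tB$ satisfies the hypotheses of Lemma \ref{lem:polygon} for large $t$. Put $S'=tS$ and $a'=ta$.

For (2), the map $T=S-I$ is monotone and not cyclically monotone. We apply Lemma \ref{lem:curl} to it, and $A=I+B$ satisfies condition (a) of Lemma \ref{lem:polygon}. Put $S'=S$ and $a'=a+\Pi\bar x$.

In both cases, $\Pi z=a'+\e Ax+o(\e)$ for $x\in V$ and $z\in S'(\bar x+\e x)$. Let $b=\bar x-a'$ and $C=\bar x+\e\operatorname{conv}V$. If $\e$ is small, then $C\subseteq D$, and for $y\in V\setminus\{\sigma x\}$ we have
$$
\langle z+b-(\bar x+\e\sigma x),\,y-\sigma x\rangle=\e\langle Ax-\sigma x,\,y-\sigma x\rangle+o(\e)<0.
$$
By \eqref{eq:proj}, $P_C(z+b)=\bar x+\e\sigma x$. So $S'+b$ has a nonconstant periodic run, and $S'$ is not regular. This is a contradiction in case (1), and it proves (2).
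\end{proof}

\begin{remark}
In (2), $S-I$ cannot be replaced by $S-kI$ with $0\le k<1$. For small $\beta\ne0$, the map $z\mapsto(k+i\beta)z$ of the plane is a contraction, hence regular, but it is not cyclically monotone.
\end{remark}

\section{Regular solution maps in $L_p$}

We begin with a sufficient condition, whose proof uses no Lipschitz property of $P_C$.

\begin{proposition}\label{prop:Lp}
Let $C\subseteq L_p$ be closed and convex, and let $S:C\rightrightarrows L_p$. Suppose that $S+cI$ is pointwise monotone for some $c\in[0,c_p)$. Then every bounded run of $S$ on $C$ satisfies
$$
\sum_n\|d_n\|^{\max\{2,p\}}<\infty.
$$
\end{proposition}

\begin{proof}
Put $m_n=x_{n+1}-z_n$ and fix $N$. We first work at a point of $\Omega$, which we omit from the notation. Outside a null set, the pairs $(x_n,z_n+cx_n)$, $0\le n\le N$, form a monotone subset of $\R^2$. So there is a nondecreasing step function $\psi:\R\to\R$ such that
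$$
(\psi(s)-z_n-cx_n)(s-x_n)\ge0\qquad\forall s\in\R,\ 0\le n\le N.
$$
Let $W$ be a primitive of $s\mapsto j((1+c)s-\psi(s))$. Since $j$ is increasing, for $h$ of either sign we have
\begin{align*}
W(x_n+h)-W(x_n)&\le\int_0^hj\big(x_n-z_n+(1+c)s\big)\,ds\\
&=\frac{|x_n-z_n+(1+c)h|^p-|x_n-z_n|^p}{p(1+c)}.
\end{align*}
Use this with $h=d_n$ for $n<N$, and with $h=x_0-x_N$ for $n=N$. The left-hand sides add up to zero. Since $x_n-z_n=m_n-d_n$, identity \eqref{eq:id} gives
$$
\sum_{n<N}\big(\Delta(m_n,-d_n)-\Delta(m_n,cd_n)\big)\le(1+c)\sum_{n<N}j(m_n)d_n+\tfrac1p|(1+c)x_0-cx_N-z_N|^p.
$$

This inequality no longer involves $W$, and we integrate it over $\Omega$. By convexity and \eqref{eq:cp},
$$
\Delta(m_n,cd_n)\le\frac c{c_p}\Delta(m_n,c_pd_n)\le\frac c{c_p}\Delta(m_n,-d_n).
$$
By \eqref{eq:proj} with $y=x_n$, we have $\int j(m_n)d_n\,d\mu\le0$. As the run is bounded, it follows that $\sum_n\int\Delta(m_n,-d_n)\,d\mu<\infty$.

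For $p\ge2$, \eqref{eq:Delta} gives $|d_n|^p\le k_p\Delta(m_n,-d_n)$. For $p<2$, \eqref{eq:Delta} and H\"older's inequality give
$$
\|d_n\|^2\le k_p\big\||m_n|+|d_n|\big\|^{2-p}\int\Delta(m_n,-d_n)\,d\mu.
$$
The assertion follows in both cases.
\end{proof}

For the converse we examine the cones $K(v)$. If $\dim L_p\ge3$, we can fix a measurable partition $\Omega=\Omega_1\cup\Omega_2\cup\Omega_3$ and nonzero functions $h_i\in L_p$ vanishing outside $\Omega_i$. We write $v_E=v\mathbf 1_E$.

\begin{lemma}\label{lem:cone}
Let $v\in L_p$ with $v_{\Omega_2}\ne0$ and $v_{\Omega_3}\ne0$. Let $w\in K(v)$, and let $E\subseteq\Omega_1$ be measurable. If $p<2$, then $\int_Ej(v)w\,d\mu\ge0$. If $p>2$, then
$$
\int_Ej(v)w\,d\mu\ge-\|v\|^{\frac{p(p-2)}{p-1}}\,\|v_{\Omega_i}\|^{\frac1{p-1}}\,\|w\|,\qquad i=2,3.
$$
\end{lemma}

\begin{proof}
Let $p<2$. Choose $\lambda>0$ so that $r=v_{\Omega\setminus(E\cup\Omega_2)}-\lambda v_{\Omega_2}$ satisfies $\langle Jr,v\rangle=0$. By \eqref{eq:K},
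$$
\int\big(j(Rr+w)-j(Rr)\big)v\,d\mu\ge0\qquad\forall R>0.
$$
The integrand is dominated by $2|w|^{p-1}|v|$. As $R\to\infty$, it tends to $0$ wherever $r\ne0$ or $v=0$, hence everywhere outside $E$. Therefore $\int_Ej(w)v\,d\mu\ge0$. Since $E$ is arbitrary, $wv\ge0$ a.e.\ on $\Omega_1$, which gives the assertion.

Let $p>2$, $F=\Omega_i$ and $r=v_E-\lambda v_F$, where $\lambda^{p-1}=\|v_E\|^p/\|v_F\|^p$. Again $\langle Jr,v\rangle=0$. Differentiating the inequality in \eqref{eq:K} at $s=0$, we get
$$
0\le\int|r|^{p-2}wv\,d\mu=\int_Ej(v)w\,d\mu+\lambda^{p-2}\int_Fj(v)w\,d\mu.
$$
The last term is at most
$$
\lambda^{p-2}\|v_F\|^{p-1}\|w\|=\|v_E\|^{\frac{p(p-2)}{p-1}}\|v_F\|^{\frac1{p-1}}\|w\|,
$$
and the proof is complete.
\end{proof}

\begin{theorem}\label{th:Lp}
Let $p\ne2$, $\dim L_p\ge3$ and $S:D\rightrightarrows L_p$.
\begin{enumerate}
\item If $S$ is regular, or merely if no translate of $S$ has a run of period two on a segment, then $S+I$ is pointwise monotone.
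\item If $S+cI$ is pointwise monotone for some $c\in[0,c_p)$, then $S$ is regular.
\item $S$ is absolutely regular if and only if it is pointwise monotone.
\end{enumerate}
\end{theorem}

\begin{proof}
(1) Put $T=S+I$. Let $y\in T(x)$, $y'\in T(x')$ and $v=x-x'\neq0$. By symmetry, it is enough to prove that $(y-y')v\ge0$ a.e.\ on $\Omega_1$. We may assume that $x'+\|v\|B_X\subseteq D$. Indeed, the general case follows by dividing $[x',x]$ into short segments and adding the resulting inequalities.

For $\e\ge0$, write $v=v^\e+u^\e$, where
$$
v^\e=\tfrac12v_{\Omega_1}+\e h_2+(v_{\Omega_3}-\e h_3),\qquad u^\e=\tfrac12v_{\Omega_1}+(v_{\Omega_2}-\e h_2)+\e h_3.
$$
For small $\e>0$, both vectors have nonzero restrictions to $\Omega_2$ and to $\Omega_3$. Since $x'+v^0\in D$ and $T$ is locally bounded, we can choose points $y^\e\in T(x'+v^\e)$ which stay bounded as $\e\to0$. Lemma \ref{lem:two} gives
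$$
y^\e-y'\in K(v^\e),\qquad y-y^\e\in K(u^\e).
$$
Apply Lemma \ref{lem:cone} to these two pairs, with $i=2$ for the first and $i=3$ for the second, and add. Both $v^\e$ and $u^\e$ equal $v/2$ on $\Omega_1$. Hence, for every measurable $E\subseteq\Omega_1$,
$$
\int_Ej(v/2)(y-y')\,d\mu\ge-O\big(\e^{1/(p-1)}\big).
$$
Letting $\e\to0$ proves the claim.

(2) Apply Proposition \ref{prop:Lp} to $S+b$.

(3) If $S$ is absolutely regular, then by (1) the map $S+I/t$ is pointwise monotone for $t=1,2,\dots$, and hence so is $S$. The converse follows from (2) with $c=0$.
\end{proof}

The next result should be compared with \cite[Proposition 3.9]{BMR}, whose argument shows that every single-valued contraction of a Hilbert space is regular.

\begin{corollary}\label{cor:local}
Let $p\ne2$ and $\dim L_p\ge3$, and let $S:L_p\to L_p$ be continuous. If $S$ is not local, then some translate of $S$ has a run of period two on a segment. If $S$ is $L$-Lipschitz with $L<c_p$, then $S$ is regular if and only if it is local.
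\end{corollary}

\begin{proof}
Suppose that no such run exists, so that $T=S+I$ is pointwise monotone. Let $x=x'$ a.e.\ on $E$, and put $h=(T(x')-T(x))_E$. For $\e>0$ we have $(T(x+\e h)-T(x'))h\ge0$ a.e. Letting $\e\to0$ gives $-h^2\ge0$. Thus $T$ is local, and so is $S$.

If $S$ is local and $L$-Lipschitz, then for all $x,x'$ and every measurable $E$,
$$
\|(S(x)-S(x'))_E\|\le\|S(x'+(x-x')_E)-S(x')\|\le L\|(x-x')_E\|.
$$
Hence $|S(x)-S(x')|\le L|x-x'|$ a.e. So $S+LI$ is pointwise monotone, and Theorem \ref{th:Lp}(2) applies.
\end{proof}

\begin{example}
In $\R^3$ with the $\ell_4$ norm, let $S(x)=(0,4\delta x^1,0)$, where $\delta>0$ is arbitrarily small. Put $v=(1,-\delta,-\delta)$, $C=[0,v]$ and $b=v+(0,R,-R)$. Since $\langle J(b-v),v\rangle=0$, we have $P_C(S(0)+b)=v$. For large $R$,
$$
\langle J(S(v)+b),v\rangle=1-\delta(R+3\delta)^3+\delta(R+\delta)^3<0,
$$
and so $P_C(S(v)+b)=0$. Algorithm 1 for $S+b$ therefore alternates between $0$ and $v$.
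\end{example}

We close this section by showing that neither constant in Theorem \ref{th:Lp} can be improved.

\begin{theorem}\label{th:sharp}
\begin{enumerate}
\item For $0\le c<1$, the map $-cI$ is regular in $X$.
\item If $L_p$ is infinite dimensional and $c>c_p$, then there is a Lipschitz superposition operator $S:L_p\to L_p$ such that $S+cI$ is pointwise monotone and $S$ has a nonconstant periodic run on a polytope.
\end{enumerate}
\end{theorem}

\begin{proof}
(1) For a bounded run of $-cI+b$, put $r_n=x_{n+1}-z_n=x_{n+1}+cx_n-b$. The point $y=(1-c)x_n+cx_{n-1}$ lies in $C$, and $y-z_n=r_{n-1}$. Consequently
$$
\|r_n\|\le\|r_{n-1}\|,\qquad\|r_n\|\le\tfrac12\|r_n+r_{n-1}\|.
$$
By uniform convexity, $d_n+cd_{n-1}=r_n-r_{n-1}\to0$. Thus $\limsup\|d_n\|\le c\limsup\|d_n\|$, and $d_n\to0$.

(2) We first construct a scalar cycle. Choose $m,d$ with $\Delta(m,cd)>\Delta(m,-d)$, and put
$$
\xi_0=\frac{m-d}{1+c},\qquad\xi_1=\frac{m+cd}{1+c}.
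$$
Then $\xi_1-\xi_0=d$ and $\xi_1+c\xi_0=m$, and \eqref{eq:id} gives
$$
j(\xi_1+c\xi_0)(\xi_1-\xi_0)<\int_{\xi_0}^{\xi_1}j((1+c)s)\,ds.
$$
Return from $\xi_1$ to $\xi_N=\xi_0$ in $N-1$ equal steps. By the convergence of Riemann sums, we can fix $N\ge3$ such that
$$
\gamma:=\sum_{n=0}^{N-1}j(\xi_{n+1}+c\xi_n)(\xi_{n+1}-\xi_n)<0.
$$
All indices are now taken modulo $N$. In $\ell_p^N$, let $y_n=(\xi_{n+i})_{i}$ and
$$
\alpha_{n,k}=\langle J(y_{n+1}+cy_n),y_{n+1}-y_k\rangle.
$$
Then $\alpha_{n,n}=\gamma<0$ for every $n$.

Next we add $N$ coordinates to control the terms with $k\ne n$. Fix $M>\max_{n,k}|\alpha_{n,k}|$ and let $\delta\in(0,1)$. Choose a nondecreasing Lipschitz function $\psi$ which vanishes on $(-\infty,\delta]$ and satisfies $\psi(\delta+\delta^2)=\delta+(M/\delta)^{1/(p-1)}$. In $\ell_p^{2N}=\ell_p^N\oplus_p\ell_p^N$, with $e_n$ the unit vectors of $\ell_p^N$, define
$$
x_n=\big(y_n,\ \delta e_{n-1}+(\delta+\delta^2)e_n\big),\qquad S(y,w)=\big(-cy,\ (\psi(w^i))_i\big).
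$$
The second component of $S(x_n)-x_{n+1}$ is $(M/\delta)^{1/(p-1)}e_n-(\delta+\delta^2)e_{n+1}$. Hence
$$
\langle J(S(x_n)-x_{n+1}),x_k-x_{n+1}\rangle=
\begin{cases}
\gamma+M\delta+O(\delta^p)&\text{if }k=n,\\
\alpha_{n,k}-M+O(\delta^p)&\text{if }k\ne n,n+1.
\end{cases}
$$
For small $\delta$ all these numbers are negative. With $C=\operatorname{conv}\{x_0,\dots,x_{N-1}\}$, relation \eqref{eq:proj} gives $P_C(S(x_n))=x_{n+1}\ne x_n$.

Finally, identify $\ell_p^{2N}$ with the span in $L_p$ of the normalized indicators of $2N$ disjoint sets of finite positive measure. On each of the last $N$ sets $E$, put $S(x)=\mu(E)^{-1/p}\psi(\mu(E)^{1/p}x)$. On the rest of $\Omega$, put $S(x)=-cx$. This operator extends the previous one and has the required properties.
\end{proof}

\section{Quasi variational inequalities}

Under the hypotheses of Proposition \ref{prop:H} or \ref{prop:Lp}, the assumption of asymptotic regularity in \cite[Theorems 3.1 and 4.3]{BMR} holds automatically. We also record a consequence stated directly in terms of $S$.

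\begin{corollary}
Let $C$ be nonempty, closed and convex. Suppose that the solution map $S$ of $QEP(f,\Phi)$ has nonempty values, closed graph and relatively compact range, and that it satisfies the hypotheses of Proposition \ref{prop:H} or \ref{prop:Lp}. Then every sequence $\{x_n\}$ generated by Algorithm 1 is relatively compact, and all its limit points are projected solutions.
\end{corollary}

\begin{proof}
Since $P_C$ is continuous, the run is relatively compact. It is therefore bounded, and $d_n\to0$. If $x_{n_k}\to x$, we may assume that $z_{n_k}\to z\in S(x)$. Then $x=\lim x_{n_k+1}=P_C(z)$.
\end{proof}

Consider now the quasi variational inequality given by $f(z,y)=\langle Jz,y-z\rangle$. If $\Phi(x)$ is nonempty, closed and convex, then $S(x)$ is its element of least norm.

\begin{example}
Let $X$ be a Hilbert space and $\Phi(x)=Q+tx$, where $Q$ is nonempty, closed and convex and $t>0$. Then $S(x)=tx+P_Q(-tx)$ is the gradient of the convex function $\frac1{2t}\operatorname{dist}(tx,-Q)^2$. Hence $S$ is absolutely regular.
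\end{example}

\begin{example}
Let $X=L_p$, and consider the implicit obstacle $\Phi(x)=\{y:y\ge\Psi(x)\}$, where $\Psi:L_p\to L_p$ is continuous. Then $S(x)=\Psi(x)^+$. If $\Psi+cI$ is pointwise monotone for some $c\in[0,c_p)$, then so is $S+cI$, and $S$ is regular.
\end{example}

Our last result shows that a single problem of this kind determines the geometry of the space. The constraint map in its first part is that of \cite[Example 2.2]{BMR}, and the solution map is that of \cite[Example 3.12]{BMR}. We use the convention $0/\|0\|=0$.

\begin{theorem}
Let $\dim X\ge3$.
\begin{enumerate}
\item The solution map $S(x)=2x/\|x\|$, associated with $\Phi(x)=3x/\|x\|+B_X$, is regular if and only if $X$ is a Hilbert space.
\item Let $X$ be a Banach lattice. The solution map $S(x)=x^+$, associated with $\Phi(x)=\{y:y\ge x\}$, is absolutely regular if and only if $X$ is lattice isometric to an $L_p$ space.
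\end{enumerate}
\end{theorem}

\begin{proof}
(1) In a Hilbert space, $S$ is a selection of the subdifferential of $2\|\cdot\|$, and Theorem \ref{th:H} applies.

Conversely, let $S$ be regular and let $y\ne y'$. Apply Lemma \ref{lem:two} to $sy$ and $sy'$, and let $s\to0^+$. This gives $S(y)-S(y')\in K(y-y')$. Now let $\|v\|=1$ and $\langle Jv,h\rangle=0$, so that $\|v+\e h\|=1+o(\e)$. With $y=2(v+\e h)$ and $y'=v$, we obtain
$$
2\e h+o(\e)\in K(v+2\e h).
$$
Hence $h\in K(v)$, and in the same way $-h\in K(v)$. It follows that $\pi_v(h)=0$, that is, $\langle Jh,v\rangle=0$. We conclude by Theorem \ref{th:classical}(1).

(2) In $L_p$ the map $x\mapsto x^+$ is pointwise monotone, and Proposition \ref{prop:Lp} applies.

Conversely, let this map be absolutely regular, and let $u$ and $v\ne0$ be disjoint. For $y=|u|-|v|$ and $0<\e\le1$, we have $(y+\e u+v)^+-y^+=\e u$. Lemma \ref{lem:two} gives $u\in K(v+\e u)$, and so $u\in K(v)$. The same holds for $-u$. Therefore
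\begin{equation}\label{eq:disj}
\pi_v(z+u)=\pi_v(z)\qquad\forall z\in X.
\end{equation}

We claim that
\begin{equation}\label{eq:swap}
\|x+u\|=\|y+u\|\quad\text{if $x$ and $y$ are disjoint from $u$ and }\|x\|=\|y\|.
\end{equation}
This is clear if $y=\pm x$. Otherwise, by smoothness, $x$ and $y$ are joined in their span by a $C^1$ curve $\gamma$ of constant norm with $\gamma'\ne0$. Then $\langle J\gamma,\gamma'\rangle=0$, and $\gamma'$ is disjoint from $u$. By \eqref{eq:disj}, $\langle J(\gamma+u),\gamma'\rangle=0$. So $\|\gamma+u\|$ is constant, which proves \eqref{eq:swap}.

For disjoint positive unit vectors $e,e'$, put $F_{e,e'}(s,t)=\|se+te'\|$. By \eqref{eq:swap}, this function does not change when one of the two vectors is replaced by a positive unit vector disjoint from the other. Since $\dim X\ge3$, there are pairwise disjoint positive unit vectors $e_1,e_2,e_3$. Successive replacements show that the six functions $F_{e_i,e_k}$, $i\ne k$, are equal to a single function $F$.

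Now take any pair $e,e'$. If $e\wedge e_1\ne0$, replace $e$ by the normalization of $e\wedge e_1$, which is disjoint from $e_2$. Thus we may assume that $e$ is disjoint from some $e_k$. Replace $e'$ by $e_k$, and then $e$ by $e_i$ with $i\ne k$. We get $F_{e,e'}=F$. Since $|x+y|=|x|+|y|$ for disjoint $x,y$, Theorem \ref{th:classical}(2) completes the proof.
\end{proof}

\section{Conclusions}

We have determined the absolutely regular solution maps in Hilbert spaces and in $L_p$ spaces of dimension at least three. Whenever the relevant monotonicity condition fails, a rescaled translate of the map makes Algorithm 1 cycle on a segment or on a plane polygon.

For regularity without rescaling, our criteria are exact in the classes covered by Theorem \ref{th:H}(2) and Corollary \ref{cor:local}, but they do not decide every individual map. In $L_p$, Theorem \ref{th:sharp} shows that both behaviours occur among maps whose least pointwise slope lies between $-1$ and $-c_p$. We do not know whether the value $c=c_p$ is allowed in Theorem \ref{th:Lp}(2).

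\end{document}
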